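# An Approximation Scheme for Scheduling Deadline-Sensitive Parallel Tasks with Arbitrary Parallelism Bounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the selection and scheduling of $n$ malleable tasks on $C$ identical machines. All tasks are available at time zero. Each has a value, a workload, a deadline and a parallelism bound, within which it speeds up linearly. The goal is to maximize the total value of the tasks that finish on time. The best published guarantees we know of are $\frac{s-1}{s}$ (Loiseau and Wu) and $\frac{C-k}{C}$ (Guo and Shen), where $s$ is the smallest slackness and $k$ the largest parallelism bound. Both can be zero on the same instance.

For every fixed $\epsilon>0$, we give a deterministic algorithm with performance guarantee $1-\epsilon$ whose running time is polynomial in the binary input length. It needs no assumption on $s$, $k$, $C$ or the number of deadlines, and it uses no extra machines, speed or time. When the values are private and the other task parameters are public, it yields a deterministic truthful mechanism with the same guarantee. We also show that a running time of $f(1/\epsilon)$ times a fixed polynomial is impossible unless $\mathrm{FPT}=\mathrm{W}[1]$.

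**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems—sequencing and scheduling

## 1. INTRODUCTION

### 1.1 Background and Motivation

A batch job in a computing cluster can often be spread over a varying number of machines, and its owner mainly cares that it finishes on time. An overloaded provider must then decide which jobs to accept. In the model of Jain et al. [2, 3], each task has a value, a workload, a deadline and a limit on the number of machines it can use at once. The provider maximizes the social welfare, that is, the total value of the completed tasks.

The known guarantees depend on two parameters. One is the largest parallelism bound $k$. The other is the slackness $s\ge1$, the smallest ratio of a task's deadline to its minimum execution time. Jain et al. [3] proved the guarantee $\frac{C-k}{C}\cdot\frac{s-1}{s}$. Loiseau and Wu [1] raised it to $\frac{s-1}{s}$ and showed that this is optimal for greedy algorithms that follow the order of value per unit of work. Guo and Shen [4] gave the guarantee $\frac{C-k}{C}$. A single urgent task that can use the whole cluster makes all three bounds zero. The exact dynamic program of [1] covers such instances, but it is exponential in the number of distinct deadlines and pseudo-polynomial even when that number is fixed.

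We show that the guarantee need not depend on any of these parameters.

### 1.2 Our Results

#### 1.2.1 Approximation scheme

**Result (i): the guarantee $1-\epsilon$ on every instance.**

**Theorem 1.** *In the model of Section 2.1, for every $\epsilon\in(0,1)$, a deterministic algorithm computes a feasible schedule whose social welfare is at least $1-\epsilon$ times the optimum. Its running time is $n^{O(\epsilon^{-5}\log^3(2/\epsilon))}$ times a polynomial in the binary input length.*

Much of the difficulty comes from the unequal parallelism bounds. A parallel task can be split into sequential pieces, but the pieces must be accepted or rejected together. As a result, the problem contains unsplittable flow on a path with uniform capacities (Section 2.2). In addition, work accepted for an early deadline affects every later constraint.

**Result (ii): a technique for compressing feasible sets.** Feasibility can be read off the load that arises when every task runs as late as possible. We split the time axis recursively and pass to each part an upper bound on the load of the tasks already chosen. We prove that, after an $\epsilon$ fraction of the value is discarded, these bounds can be step functions with a number of steps depending only on $\epsilon$ (Theorem 6).

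The obstacle is that rounding errors add up along the recursion, whose depth is unbounded. We choose the splitting points according to a measure given by the values of the tasks in the solution. In this measure, the variation of the load, summed over the levels of the recursion, is small on average. The tasks in the places where it is large can therefore be discarded. A separate inequality (Lemma 4) shows that the remaining errors, accumulated over time, fit into idle capacity that is cheap to create.

#### 1.2.2 Truthfulness

**Result (iii): a truthful scheme for private values.** The algorithm optimizes exactly over a family of feasible sets that does not depend on the values. If workloads, deadlines and parallelism bounds are public, this gives a deterministic truthful mechanism with guarantee $1-\epsilon$ (Theorem 15). The mechanisms of [2, 3] also address misreported deadlines, which ours does not.

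#### 1.2.3 A limit on the running time

**Result (iv): the exponent must depend on $\epsilon$.** There is no fully polynomial scheme unless $\mathrm P=\mathrm{NP}$, and no scheme with running time $f(1/\epsilon)$ times a fixed polynomial unless $\mathrm{FPT}=\mathrm W[1]$. This holds even with two distinct deadlines and any fixed lower bound on the slackness (Proposition 16).

### 1.3 Related Work

The feasibility criterion we use is the boundary condition of [1], also derived in [4]. For sequential tasks on one machine, Lawler [5] gave a pseudo-polynomial algorithm, and Pruhs and Woeginger [6] gave a fully polynomial scheme. For sequential tasks on many machines, Megow and Zondervan [7] recently obtained an approximation factor of about $2.542$. These three works allow release times, which our model does not, but they have no parallel tasks.

The closest techniques come from unsplittable flow on a path. Recursion on a splitting point with step-function profiles goes back to the quasi-polynomial scheme of Bansal et al. [8]; see also Batra et al. [9]. Grandoni, Mömke, Wiese and Zhou [10] introduced the idea of sacrificing a few tasks to create slack, and Lemma 7 adapts it to cumulative constraints. Grandoni, Mömke and Wiese [11] gave a polynomial-time approximation scheme for that problem, also by controlling the complexity of the profiles in a recursion. Their theorem concerns a separate capacity on each edge, and we do not use it. Discarding tasks that a random split cuts too early is in the spirit of Arora's random dissection [12].

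Result (iii) uses the maximal-in-range principle of Nisan and Ronen [13]. Result (iv) adapts the argument of Kulik and Shachnai [14] for two-dimensional knapsack.

## 2. PRELIMINARIES

### 2.1 Problem Description and Model

There are $C$ machines and a set $\mathcal T=\{1,\dots,n\}$ of tasks. Task $i$ has a rational value $v_i\ge0$ and positive integers $D_i$ (demand), $d_i$ (deadline) and $k_i$ (parallelism bound). All numbers are given in binary.

A set $S\subseteq\mathcal T$ is *feasible* if there are integers $y_i(t)\in[0,k_i]$, for $i\in S$ and slots $t=1,\dots,d_i$, such that $\sum_t y_i(t)=D_i$ for every $i\in S$ and $\sum_i y_i(t)\le C$ for every $t$. We seek a feasible set maximizing $v(S)=\sum_{i\in S}v_i$. The slackness is $s=\min_i d_i/\lceil D_i/k_i\rceil$. We delete the tasks with $D_i>k_id_i$, which cannot be completed, and assume $n\ge2$.

Let $a_i=d_i-D_i/k_i\ge0$. If task $i$ runs as late as possible, it occupies $k_i$ machines during $[a_i,d_i]$. For real $t\ge0$, put
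$$f_i(t)=k_i\,\bigl|[a_i,d_i]\cap[0,t]\bigr|,\qquad F_S(t)=\sum_{i\in S}f_i(t).$$
The function $f_i$ is nondecreasing, and it is convex on every interval that does not have $d_i$ in its interior. The appendix proves the following form of the boundary condition.

**Lemma 2.** *The following are equivalent:*

*(a) $S$ is feasible;*

*(b) $F_S(d_i)\le Cd_i$ for all $i\in S$;*

*(c) $F_S(t)\le Ct$ for all real $t\ge0$.*

*For a feasible set, a schedule with run-length encoded functions $y_i$ can be computed in polynomial time.*

Let $0=x_0<x_1<\dots<x_N$ be the distinct numbers among $0$ and all $a_i,d_i$, so $N\le2n$. *Cell* $e$ is the interval $(x_{e-1},x_e]$, and $\ell_e$ is its length. A *range* is a set of consecutive cells. Task $i$ *covers* the range $P_i$ of cells that form $(a_i,d_i]$.

Let $R_i(e)=k_i$ for $e\in P_i$ and $R_i(e)=0$ otherwise, and let $R_S=\sum_{i\in S}R_i$. Then
$$F_S(x_e)=\sum_{e'\le e}\ell_{e'}R_S(e').\tag{1}$$
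The load $R_S$ of a feasible set may be much larger than $C$. Only its prefix sums are constrained.

### 2.2 Connection with Unsplittable Flow

In unsplittable flow on a path with uniform capacity $C$, request $i$ has a value, an integer size $k_i$ and a subpath of edges $l_i,\dots,r_i$. A set of requests is feasible if its total size on each edge is at most $C$.

**Proposition 3.** *This problem reduces in polynomial time to ours, with the same values and the same feasible sets.*

**Proof.** Let $K=C+2$. Give task $i$ the parallelism bound $k_i$, the deadline $K^{r_i}$ and the demand $k_i(K^{r_i}-K^{l_i-1})$. The slope of $F_S$ on $[K^{e-1},K^e]$ is then the load of edge $e$. If no edge is overloaded, then $F_S(t)\le Ct$ for all $t$. If edge $e$ is overloaded, then $F_S(K^e)\ge(C+1)^2K^{e-1}>CK^e$. Now apply Lemma 2. □

### 2.3 Our Core Definition

A constant number of large contributions to a load can be enumerated exactly. We therefore measure errors against what remains after these contributions are removed.

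**Definition 1.** For a finite family of nonnegative numbers, $\mathrm{tail}_B$ is its sum after the $B$ largest members are deleted. It is zero if there are at most $B$ members. For a set $S$ of tasks, let
$$G_S(t)=\mathrm{tail}_B\bigl(f_i(t):i\in S\bigr),\qquad g_S(e)=\mathrm{tail}_B\bigl(R_i(e):i\in S\bigr).$$

**Lemma 4.** *The function $G_S$ is nondecreasing, and $\sum_{e'\le e}\ell_{e'}g_S(e')\le G_S(x_e)$ for every $e$.*

**Proof.** We have $G_S(t)=\min_{|X|\le B}F_{S\setminus X}(t)$, a minimum of nondecreasing functions. Let $X$ attain the minimum at $x_e$. Then $g_S(e')\le R_{S\setminus X}(e')$ for all $e'$, and (1) gives the inequality. □

## 3. THE APPROXIMATION SCHEME

We define a family of feasible sets by two features (Section 3.2). We then prove that it contains a near-optimal set (Section 3.3) and optimize over it (Section 3.4).

### 3.1 Notation

Fix
$$\delta=\frac1{\lceil4/\epsilon\rceil},\qquad \beta=\Bigl\lceil\frac1\delta\ln\frac2\delta\Bigr\rceil,\qquad B=2\beta,\qquad \Gamma=16Bn,$$
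$$M_0=\frac{1000B(B+2)}{\delta^2},\qquad M=2M_0+12B.$$

**Candidate numbers.** A *scale* is either $0$ or a power of two lying in $[k_i,2nk_i]$ for some task $i$. A *height* is a number
$$\sum_{i\in X}k_i+\frac{j\lambda}{\Gamma},$$
where $X\subseteq\mathcal T$, $|X|\le3B$, $\lambda$ is a scale, and $j\in\{0,\dots,4(B+2)\Gamma\}$.

For $0\le e\le N$, the set $\mathcal Z_e$ of *budgets* consists of the numbers
$$F_X(x_e)+\frac{jf_i(x_e)}{\Gamma}$$
that are at most $Cx_e$, where $X\subseteq\mathcal T$, $|X|\le B$, $i\in\mathcal T$ and $j\in\{0,\dots,2n\Gamma\}$. In particular, $\mathcal Z_0=\{0\}$. There are $n^{O(B)}$ heights and budgets.

**Profiles.** A *piece* of a function on a range is a maximal subrange on which it is constant. A *profile* is a function on a range that has at most $M$ pieces and whose values are heights. A restriction of a profile is again a profile.

Let $\varphi,\varphi'$ be profiles on $I$, and let $Q=\{i_1<\dots<i_m\}$ be a possibly empty set of tasks with $P_{i_j}\subseteq I$. We write $\varphi\xrightarrow{Q}\varphi'$ if there are profiles $\xi_0,\dots,\xi_m$ on $I$ with
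$$\varphi\le\xi_0,\qquad \xi_{j-1}+R_{i_j}\le\xi_j\quad(1\le j\le m),\qquad \xi_m\le\varphi'.$$
This implies $\varphi+R_Q\le\varphi'$.

**Trees.** In a *decomposition tree*, each node $u$ has a range $I_u$ and a *pivot* $p_u\in I_u$. The root has the range $\{1,\dots,N\}$. The ranges of the children of $u$ are the nonempty parts of $I_u$ to the left and to the right of $p_u$. Thus every cell is the pivot of exactly one node.

Task $i$ *belongs* to the unique node $u$ with $p_u\in P_i\subseteq I_u$. Let $S_u$ be the set of tasks of $S$ that belong to $u$, and let $S_{\le u}$ be the set of those that belong to $u$ or to an ancestor of $u$. We use three immediate facts.

- **(T1)** Every task of $S$ that covers $p_u$ lies in $S_{\le u}$.
- **(T2)** The at most two cells adjacent to $I_u$ are pivots of proper ancestors of $u$.
- **(T3)** If a task belongs to a proper ancestor of $u$ and meets $I_u$, it covers a cell adjacent to $I_u$.

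Given a function $\varphi_u$ on each $I_u$, we write $\varphi_u^-$ for the restriction of the parent's function to $I_u$. At the root, $\varphi_u^-=0$.

### 3.2 Features of a Certified Set

We call $S$ *certified* if there are a decomposition tree, profiles $\varphi_u$ on the ranges $I_u$, and budgets $z_e\in\mathcal Z_e$ for $0\le e\le N$, with the following features.

**Feature 1.** $\varphi_u^-\xrightarrow{S_u}\varphi_u$ for every node $u$.

**Feature 2.** $z_{p-1}+\ell_p\,\varphi_u(p)\le z_p$ for every node $u$, where $p=p_u$.

This definition does not involve the values $v_i$.

**Lemma 5.** *Every certified set is feasible.*

**Proof.** By Feature 1 and induction from the root, $\varphi_u\ge R_{S_{\le u}}$ on $I_u$. By (T1), $\varphi_u(p_u)\ge R_S(p_u)$. Summing Feature 2 over the cells up to $e$ gives $F_S(x_e)\le z_e\le Cx_e$. Every deadline is some $x_e$, so Lemma 2 applies. □

### 3.3 Compressing a Feasible Set

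This section proves the following theorem. Its random choices serve only to prove existence.

**Theorem 6.** *Every feasible set $S^*$ has a certified subset of value at least $(1-4\delta)\,v(S^*)$.*

We may assume that all tasks of $S^*$ have positive value.

#### 3.3.1 Creating idle capacity

**Lemma 7.** *There is a set $S\subseteq S^*$ with $v(S)\ge(1-2\delta)v(S^*)$ and*
$$F_S(t)+G_S(t)/B\le Ct\qquad\text{for all }t\ge0.\tag{2}$$

**Proof.** Mark each task of $S^*$ independently with probability $\delta$, and let $Z$ be the marked set. Put $G^*(t)=\mathrm{tail}_\beta(f_i(t):i\in S^*)$. Call $t$ *good* if $F_Z(t)\ge G^*(t)/B$.

We claim that each fixed $t$ is good with probability at least $1-\delta$. This is clear if $G^*(t)=0$. Otherwise, sort $S^*$ by nonincreasing $f_i(t)$ and cut it into blocks of $\beta$ tasks, the last possibly smaller. Let $\sigma_1,\dots,\sigma_h$ be the sums of $f_i(t)$ over the blocks, so that $G^*(t)=\sum_{j\ge2}\sigma_j$.

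A marked task in block $j<h$ contributes at least $\sigma_{j+1}/\beta$ to $F_Z(t)$. Let $\Delta$ be the sum of $\sigma_{j+1}$ over the blocks $j<h$ with no marked task. Then
$$F_Z(t)\ge\frac{G^*(t)-\Delta}{\beta},\qquad \mathbb E\,\Delta=(1-\delta)^\beta G^*(t)\le\frac\delta2\,G^*(t).$$
By Markov's inequality, $\Delta\le G^*(t)/2$ with probability at least $1-\delta$. This proves the claim.

Let $S$ consist of the unmarked tasks whose deadlines are good. Its expected value is at least $(1-2\delta)v(S^*)$. Fix an outcome with at least this value.

Let $t'<t''$ be consecutive points of $\{0\}\cup\{d_i:i\in S\}$. Both are good. Let $X$ consist of the $\beta$ largest contributors of $S^*$ at $t'$ together with the $\beta$ largest at $t''$, so $|X|\le B$. For $t\in\{t',t''\}$,
$$F_S(t)+F_{S\setminus X}(t)/B\le F_{S^*}(t)-F_Z(t)+G^*(t)/B\le Ct.$$
The left side is convex on $[t',t'']$, so it is at most $Ct$ on the whole interval. Since $G_S\le F_{S\setminus X}$, inequality (2) holds there. After the last such point, $F_S$ and $G_S$ are constant. □

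For the rest of Section 3.3, fix this set $S$ and write $g=g_S$ and $G=G_S$.

#### 3.3.2 Choosing the tree

The *level* $\lambda(e)$ of a cell is $0$ if $g(e)=0$. Otherwise it is the least power of two that is at least $g(e)$. Thus
$$g(e)\le\lambda(e)\le2g(e).$$
Every level is a scale. Indeed, if $g(e)>0$ and $k_i$ is the $(B+1)$-th largest contribution at $e$, then $k_i\le g(e)\le nk_i$.

We build the tree from the top, in *phases*. A phase starts at a node with range $J$, and the first phase starts at the root. The scale of the phase is $\lambda=\min_{e\in J}\lambda(e)$, and the cells of $J$ of level $\lambda$ are called *low*.

The starting node, and each descendant whose range contains a low cell, is a node of the phase and receives a low pivot. A child of such a node whose range has no low cell starts a new phase. The scale of the new phase is positive and at least $2\lambda$. By (T2), for each node $u$ of a phase of scale $\lambda$, the pivot $p_u$ and the cells adjacent to $I_u$ have level at most $\lambda$.

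The following notation is relative to a phase of scale $\lambda$. Task $i$ is *wide* if $k_i>\lambda$ and *narrow* otherwise. For a narrow task, $\hat k_i$ is $k_i$ rounded up to a multiple of $\lambda/\Gamma$. For a wide task, $\hat k_i=k_i$. Define $\hat R$ as $R$ with $\hat k_i$ in place of $k_i$, and put $\Lambda=(B+2)\lambda$. If $\lambda=0$, there are no narrow tasks.

**Lemma 8.** *A cell $e$ with $\lambda(e)\le\lambda$ is covered by at most $B$ wide tasks of $S$. The narrow tasks of $S$ that cover it satisfy $\sum\hat k_i\le\Lambda$.*

**Proof.** With $B+1$ wide tasks we would have $g(e)>\lambda$. The narrow tasks among the $B$ largest contribute at most $B\lambda$, and the others contribute at most $g(e)\le\lambda$. Rounding adds at most $n\lambda/\Gamma\le\lambda$. □

However the low pivots are chosen, a task $i$ belongs to a node of the phase exactly when $P_i\subseteq J$ and $P_i$ contains a low cell. Let $\mathcal N$ be the set of narrow tasks of $S$ with this property. Choose a low cell $c_i\in P_i$ for each $i\in\mathcal N$, and define a measure on $J$ by
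$$\mu(I)=\sum_{i\in\mathcal N:\ c_i\in I}v_i.$$
Then $\mu(J)=v(\mathcal N)$, and $\mu(P_i)>0$ for all $i\in\mathcal N$. A task $i\in\mathcal N$ is *cut early* if the node $u$ to which it belongs has $\mu(I_u)>9\mu(P_i)/\delta$.

**Lemma 9.** *The pivots of a phase can be chosen so that:*

1. *$\mu(I_w)\le\frac23\mu(I_u)$ for each node $u$ of the phase and each child $w$ of $u$;*
2. *the tasks cut early have total value at most $\delta\mu(J)$.*

**Proof.** Consider a node of the phase with range $I$. If $\mu(I)=0$, take any low pivot. Otherwise, lay out the cells of $I$ in order as half-open segments of $[0,\mu(I))$, with lengths equal to their measures. Pick a uniform point in the middle third and take its cell as the pivot. This cell has positive measure, so it is low. Property 1 holds for every outcome.

Fix $i\in\mathcal N$ and follow the ranges containing $P_i$ down from $J$. Given that a range $I$ is reached, its pivot lies in $P_i$ with probability at most $3\mu(P_i)/\mu(I)$. The probability that $i$ is cut early is therefore at most the expected sum of these quantities over the reached ranges with $\mu(I)>9\mu(P_i)/\delta$. By property 1, in every outcome this sum is at most
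$$\frac\delta3\Bigl(1+\frac23+\frac49+\cdots\Bigr)=\delta.$$
The expected value of the tasks cut early is thus at most $\delta\mu(J)$, and some outcome has property 2. □

Applying Lemma 9 to each phase in turn fixes the tree.

#### 3.3.3 Bounding the error within a phase

For a function $\psi$ on a range, let $\mathrm{Var}(\psi)$ be the sum of $|\psi(e+1)-\psi(e)|$ over consecutive cells of that range.

**Lemma 10.** *Every function $\psi$ on a range has a "coarsening" $\overline\psi$ with at most $M_0$ pieces, which takes only values of $\psi$ and satisfies*
$$\psi\le\overline\psi\le\psi+\mathrm{Var}(\psi)/M_0,\qquad \mathrm{Var}(\overline\psi)\le\mathrm{Var}(\psi).$$

**Proof.** Let $V=\mathrm{Var}(\psi)$. Going from left to right, cut the range into maximal runs of variation at most $V/M_0$. Each run but the last, together with the jump that follows it, has variation greater than $V/M_0$. Hence there are at most $M_0$ runs. Replace $\psi$ on each run by its maximum there. These maxima form a subsequence of the values of $\psi$, so the variation does not increase. □

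In a phase of scale $\lambda$, call a function *simple* if it has at most $M_0$ pieces and its values are nonnegative integer multiples of $\lambda/\Gamma$. The next lemma is the main step. Its error bound does not depend on the depth of the phase.

**Lemma 11.** *Let $\psi_0$ be a simple function on $J$ with $\mathrm{Var}(\psi_0)\le2\Lambda$. There are a set $\mathcal N'\subseteq\mathcal N$ with $v(\mathcal N')\ge(1-2\delta)v(\mathcal N)$ and simple functions $\psi_u$ on $I_u$, one for each node $u$ of the phase, such that on $I_u$*
$$\psi_u^-+\hat R_{\mathcal N'_u}\ \le\ \psi_u\ \le\ \psi_0+\hat R_{\mathcal N'_{\le u}}+\frac{60\Lambda}{\delta^2M_0}.\tag{3}$$
*At the first node of the phase, $\psi_u^-$ means $\psi_0$.*

**Proof.** If $\lambda=0$, then $\mathcal N$ is empty and we take all functions to be zero. Assume $\lambda>0$. All sums over nodes below are restricted to the phase.

Let $Q_u$ be the set of tasks of $\mathcal N_u$ that are not cut early, and let $H_u=\sum_{i\in Q_u}\hat k_i$. The measure $\mu$ is supported on low cells, so Lemma 8 gives
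$$\sum_u\mu(I_u)H_u\le\frac9\delta\sum_{i\in\mathcal N}\hat k_i\,\mu(P_i)=\frac9\delta\sum_{e\in J}\mu(\{e\})\hat R_{\mathcal N}(e)\le\frac{9\Lambda}\delta\,\mu(J).\tag{4}$$

Define tentative functions $\chi_u$ from the top down, with $\chi_u^-=\psi_0$ at the first node. Let $\chi_u$ be the coarsening of $\chi_u^-+\hat R_{Q_u}$, which is simple, and let
$$V_u=\mathrm{Var}(\chi_u^-+\hat R_{Q_u})\le\mathrm{Var}(\chi_u^-)+2H_u.$$
The children $w$ of $u$ have disjoint ranges, so
$$\sum_w\mathrm{Var}(\chi_w^-)\le\mathrm{Var}(\chi_u)\le V_u.$$
Put $\Phi=\sum_u\mu(I_u)V_u$. The last two inequalities, Lemma 9(1) and (4) give
$$\Phi\le2\Lambda\mu(J)+\frac23\Phi+\frac{18\Lambda}\delta\,\mu(J).$$
Hence $\Phi\le60\Lambda\mu(J)/\delta$.

Let $\Theta=60\Lambda/\delta^2$. Call $u$ *active* if the sum of $V_w$ over $u$ and its ancestors in the phase is at most $\Theta$. The ancestors in the phase of an active node are active. Let $\mathcal N'$ be the union of the sets $Q_u$ over the active nodes.

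Suppose that $i\in Q_u$ and $u$ is inactive. The cell $c_i$ lies in the ranges of $u$ and of all its ancestors, so $\sum_{w:\,c_i\in I_w}V_w>\Theta$. On the other hand,
$$\sum_{i\in\mathcal N}v_i\sum_{w:\,c_i\in I_w}V_w=\Phi.$$
These tasks therefore have total value at most $\Phi/\Theta\le\delta\mu(J)$. With Lemma 9(2), this gives $v(\mathcal N')\ge(1-2\delta)v(\mathcal N)$.

Set $\psi_u=\chi_u$ at active nodes and $\psi_u=\psi_u^-$ at inactive nodes. The left inequality of (3) holds by construction. An active node $w$ adds an error of at most $V_w/M_0$, and an inactive node adds none. The total error along any path is thus at most $\Theta/M_0$, which is the right inequality. □

#### 3.3.4 Achieving the two features

**Proposition 12.** *There are a set $S'\subseteq S$ with $v(S')\ge(1-2\delta)v(S)$ and profiles $\varphi_u$ such that Feature 1 holds for $S'$ and, for every node $u$,*
$$\varphi_u(p_u)\le R_S(p_u)+\frac{g(p_u)}{2B}.\tag{5}$$

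**Proof.** We process the phases from the top down. Among the tasks of $S$ that belong to nodes of a phase, we keep all the wide ones and the set $\mathcal N'$ given by Lemma 11. The sets $\mathcal N$ of different phases are disjoint, so the kept set $S'$ has the claimed value.

We maintain the following invariant at each node $u$ of a phase of scale $\lambda$:
$$\varphi_u\le R_{S'_{\le u}}+\frac{\lambda}{4B}\quad\text{on }I_u.\tag{6}$$
It implies (5), since $\lambda=\lambda(p_u)\le2g(p_u)$.

*Starting a phase.* Consider a phase with first node $r$, range $J$ and scale $\lambda$. From now on, "wide", "narrow" and $\hat R$ refer to this scale, also for tasks kept in earlier phases.

Let $A$ be the set of kept tasks that belong to proper ancestors of $r$ and meet $J$. Let $A^{\mathrm n}$ be the set of its narrow members. The parent's phase has scale at most $\lambda/2$, so (6) gives
$$\varphi_r^-\le R_A+\frac\lambda{8B}.\tag{7}$$
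This also holds when $r$ is the root.

Let $\psi_0$ be the coarsening of $\hat R_{A^{\mathrm n}}+\lambda/(8B)$ on $J$. It is simple because $\lambda/(8B)=2n\lambda/\Gamma$. By (T3), each task of $A^{\mathrm n}$ covers a cell adjacent to $J$, so it causes at most one jump inside $J$. By Lemma 8, applied to those adjacent cells, $\hat R_{A^{\mathrm n}}$ has variation at most $2\Lambda$ on $J$. Hence
$$\mathrm{Var}(\psi_0)\le2\Lambda,\qquad \psi_0\le\hat R_{A^{\mathrm n}}+\frac\lambda{8B}+\frac{2\Lambda}{M_0}.\tag{8}$$
Apply Lemma 11 to this $\psi_0$.

*The profiles.* For a node $u$ of the phase, let $W_u$ be the set of wide tasks of $S'_{\le u}$ that meet $I_u$. Define
$$\varphi_u=R_{W_u}+\psi_u\quad\text{on }I_u.$$
By (3) and (8),
$$\varphi_u-R_{S'_{\le u}}\le\frac\lambda{8B}+\frac{n\lambda}\Gamma+\frac{62\Lambda}{\delta^2M_0}=\Bigl(\frac18+\frac1{16}+\frac{62}{1000}\Bigr)\frac\lambda B\le\frac\lambda{4B}.$$
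This proves (6).

Every task of $S'_{\le u}$ that meets $I_u$ covers $p_u$ or a cell adjacent to $I_u$. Lemma 8, applied to these at most three cells, gives $|W_u|\le3B$. Together with (6), it also gives
$$\psi_u\le3\Lambda+\frac{\lambda}{4B}\le4(B+2)\lambda.$$
The values of $\varphi_u$ are therefore heights. It has at most $M_0+6B$ pieces, so it is a profile.

*Feature 1.* Let $\rho=R_{W_u\setminus S'_u}+\psi_u^-$ on $I_u$. If $u\ne r$, then $\rho=\varphi_u^-$. If $u=r$, then $\rho\ge\varphi_u^-$ by (7). In both cases, (3) gives $\rho+\hat R_{S'_u}\le\varphi_u$.

Each of $\rho$ and $\varphi_u$ has at most $M_0+6B$ pieces. So $I_u$ splits into at most $M$ ranges $Y$ on which both are constant. Let $e_Y$ be the cell of $Y$ nearest to $p_u$. Every task of $S'_u$ covers $p_u$, so if it meets $Y$, it covers $e_Y$.

Write $S'_u=\{i_1<\dots<i_m\}$. For $0\le j\le m$, define $\xi_j$ on each $Y$ to be the constant
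$$\bigl(\rho+\hat R_{\{i_1,\dots,i_j\}}\bigr)(e_Y).$$
Then $\xi_0=\rho\ge\varphi_u^-$, $\ \xi_{j-1}+R_{i_j}\le\xi_j$, and $\xi_m\le\varphi_u$. Each of these constants is a sum of the $k_i$ over a subset of $W_u$, plus a multiple of $\lambda/\Gamma$ lying between $0$ and $\psi_u(e_Y)$. It is therefore a height. Thus every $\xi_j$ is a profile, and $\varphi_u^-\xrightarrow{S'_u}\varphi_u$. □

**Proposition 13.** *For the profiles of Proposition 12, there are budgets that satisfy Feature 2.*

**Proof.** Put $z_0=0$. We construct $z_1,\dots,z_N$ in order, maintaining
$$0\le z_e-F_S(x_e)\le\frac1{2B}\sum_{e'\le e}\ell_{e'}g(e')+\frac{e\,G(x_e)}\Gamma.\tag{9}$$
By Lemma 4 and $e\le2n$, the right side is at most $(\frac12+\frac18)G(x_e)/B\le G(x_e)/B$. By (2), any number satisfying (9) is at most $Cx_e$.

Given $z_{e-1}$, let
$$y=z_{e-1}+\ell_e\Bigl(R_S(e)+\frac{g(e)}{2B}\Bigr).$$
Since $G$ is nondecreasing, $y$ satisfies (9) in place of $z_e$, with the last term replaced by $(e-1)G(x_e)/\Gamma$. In particular, $0\le y-F_S(x_e)\le G(x_e)$.

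Let $X$ consist of the $B$ tasks of $S$ with the largest $f_i(x_e)$, or of all of $S$ if $|S|\le B$. Then $F_S(x_e)=F_X(x_e)+G(x_e)$.

If $G(x_e)=0$, take $z_e=y=F_X(x_e)$. Otherwise, let $i\in S\setminus X$ maximize $f_i(x_e)$, so that $f_i(x_e)\le G(x_e)\le nf_i(x_e)$. Take
$$j=\Bigl\lceil\frac{\Gamma\,(y-F_X(x_e))}{f_i(x_e)}\Bigr\rceil\le2n\Gamma,\qquad z_e=F_X(x_e)+\frac{jf_i(x_e)}\Gamma.$$

In both cases, $y\le z_e\le y+G(x_e)/\Gamma$. So (9) holds and $z_e\in\mathcal Z_e$. Feature 2 follows from $z_e\ge y$ and (5). □

By Propositions 12 and 13, the set $S'$ is certified. Its value is at least $(1-2\delta)^2v(S^*)\ge(1-4\delta)v(S^*)$. This completes the proof of Theorem 6.

### 3.4 The Algorithm

Let $I$ be a range, let $p\in I$, and let $\varphi,\varphi'$ be profiles on $I$. Define $\mathrm{Gain}(I,p,\varphi,\varphi')$ as the largest value of a set $Q\subseteq\{i:p\in P_i\subseteq I\}$ with $\varphi\xrightarrow{Q}\varphi'$. Throughout, a maximum over an empty set is $-\infty$.

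To compute it, list the tasks with $p\in P_i\subseteq I$ as $i_1<\dots<i_h$. For each profile $\xi$ on $I$, set $E_0(\xi)=0$ if $\xi\ge\varphi$, and $E_0(\xi)=-\infty$ otherwise. For $j\ge1$, set
$$E_j(\xi)=\max\Bigl\{E_{j-1}(\xi),\ \ v_{i_j}+\max_{\xi':\ \xi'+R_{i_j}\le\xi}E_{j-1}(\xi')\Bigr\}.$$
The two terms correspond to skipping and taking task $i_j$. Hence $\mathrm{Gain}(I,p,\varphi,\varphi')=\max_{\xi\le\varphi'}E_h(\xi)$.

The main table has an entry $\mathrm{Best}(I,\varphi,z,z')$ for each range $I=[l,r]$, profile $\varphi$ on $I$, and budgets $z\in\mathcal Z_{l-1}$ and $z'\in\mathcal Z_r$. For an empty range ($l=r+1$), the entry is $0$ if $z=z'$ and $-\infty$ otherwise. For a nonempty range,
$$\begin{aligned}\mathrm{Best}(I,\varphi,z,z')=\max\bigl\{&\mathrm{Gain}(I,p,\varphi,\varphi')+\mathrm{Best}([l,p-1],\varphi',z,w)\\&+\mathrm{Best}([p+1,r],\varphi',w',z')\bigr\}.\end{aligned}\tag{10}$$
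The maximum is over $p\in I$, profiles $\varphi'$ on $I$, and budgets $w\in\mathcal Z_{p-1}$ and $w'\in\mathcal Z_p$ with $w+\ell_p\varphi'(p)\le w'$. In the last two terms, $\varphi'$ is restricted to the stated range.

**Algorithm 1: ProfileDP**

1. Enumerate all heights, budgets and profiles.
2. Compute all values of Gain.
3. Compute Best by (10), in order of increasing number of cells in the range.
4. Choose $z'\in\mathcal Z_N$ maximizing $\mathrm{Best}([1,N],0,0,z')$, and trace back the selected tasks.
5. Schedule these tasks by Lemma 2.

**Proposition 14.** *ProfileDP selects a certified set of maximum value. Its running time is $n^{O(BM)}$ times a polynomial in the input length.*

**Proof.** Unfolding (10) chooses a decomposition tree, a profile at each node and a budget at each $x_e$. The rule for empty ranges makes the budgets consistent. At each node it also chooses a set of tasks belonging to that node, and these sets are disjoint. The conditions imposed are exactly Features 1 and 2. Conversely, every certified set, with its tree, profiles and budgets, gives such an unfolding of the same value. The empty set is certified by zero profiles and zero budgets, so the maximum is finite.

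A profile is specified by at most $M$ pairs of a cell and a height. There are thus $n^{O(BM)}$ profiles, table entries and transitions. Each step uses arithmetic on rationals of polynomial length. □

**Proof of Theorem 1.** The selected set is feasible by Lemma 5. By Theorem 6 and Proposition 14, its value is at least $1-4\delta\ge1-\epsilon$ times the optimum. Finally, $BM=O(B^3/\delta^2)=O(\epsilon^{-5}\log^3(2/\epsilon))$. □

### 3.5 Discussion

The levels and the measure $\mu$ depend on an optimal solution, which the algorithm does not know. It does not need them, because it tries every pivot and every profile.

We have not optimized the exponent, and the scheme is mainly of theoretical interest. When $s$ is large, the greedy algorithm of [1] remains the practical choice.

## 4. FURTHER RESULTS

### 4.1 A Truthful Mechanism

Suppose that $D_i$, $d_i$ and $k_i$ are public, while $v_i$ is known only to the owner of task $i$, who bids $b_i\ge0$. Each task has its own owner, whose utility is the value received minus the payment.

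**Theorem 15.** *In this setting, for every fixed $\epsilon\in(0,1)$, there is a deterministic polynomial-time mechanism in which bidding $b_i=v_i$ is a dominant strategy. Payments are nonnegative, and truthful owners have nonnegative utility. Under truthful bidding, the social welfare is at least $1-\epsilon$ times the optimum.*

**Proof.** Let $\Omega(b)$ be the largest total bid of a certified set. Run ProfileDP on the bids to obtain a set $S$ attaining $\Omega(b)$. As in [13], charge owner $i$
$$\Omega(0,b_{-i})-\sum_{j\in S\setminus\{i\}}b_j.$$
This takes $n$ further runs. The payment is nonnegative because $S$ is certified.

The utility of owner $i$ is the value of $S$ under $(v_i,b_{-i})$ minus $\Omega(0,b_{-i})$. The second term does not depend on $b_i$, and neither does the family of certified sets. By Proposition 14, the bid $v_i$ maximizes the first term. The resulting utility is $\Omega(v_i,b_{-i})-\Omega(0,b_{-i})\ge0$. The welfare bound follows from Theorem 1. □

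### 4.2 A Limit on the Running Time

In Sized Subset Sum, we are given positive integers $w_1,\dots,w_m$, $W$ and $q$, and we ask whether exactly $q$ of the $w_i$ sum to $W$. The problem is W[1]-hard with parameter $q$ [15]. A polynomial-time algorithm for it would solve Subset Sum, by trying each $q\le m$.

**Proposition 16.** *Fix an integer $\sigma\ge1$, and consider the instances with two distinct deadlines and $s\ge\sigma$. They have no fully polynomial approximation scheme unless $\mathrm P=\mathrm{NP}$. They have no approximation scheme with running time $f(1/\epsilon)$ times a fixed polynomial, for any computable $f$, unless $\mathrm{FPT}=\mathrm W[1]$.*

**Proof.** We may assume $2\le q\le m$ and $w_i\le W$ for all $i$. Let $\tau=2\sigma$ and $C=(4q-2)W$. Create the following tasks.

- There are $\tau$ *blockers*, each with deadline $\tau$, parallelism bound $C$ and value $4q$. One has demand $C-W$, and the others have demand $C$.
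- For each $i$ there is an *item* with deadline $\tau+1$, demand $4W-w_i$, parallelism bound $4W-2w_i$ and value $1$. It has $f_i(\tau)=w_i$.

Each task needs at most two slots, so $s\ge\sigma$.

Consider a set consisting of all the blockers and $r$ items whose numbers $w_i$ sum to $w$. By Lemma 2, it is feasible if and only if
$$w\le W\qquad\text{and}\qquad4Wr-w\le(4q-1)W.$$
These inequalities force $r\le q$. For $r=q$, they hold exactly when $w=W$.

If a feasible set omits $j\ge1$ blockers, its items have total demand at most $(j+1)C+W\le8jqW$. Each item has demand at least $3W$, so there are fewer than $4jq$ items. The value of the set is then below $4q\tau$.

Thus the optimum is at least $V=4q\tau+q$ exactly on yes-instances. All values are integers, so a $(1-\epsilon)$-approximation with $\epsilon=1/(2V)$ decides the instance. Since $1/\epsilon=O(q)$, both claims follow. □

## 5. CONCLUDING REMARKS

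For deadline-sensitive parallel tasks that are all available at time zero, we have replaced the guarantees $\frac{s-1}{s}$ and $\frac{C-k}{C}$ by $1-\epsilon$ on every instance, in polynomial time for each fixed $\epsilon$. The same guarantee is achieved truthfully when only the values are private.

Our proof leaves three questions open: the best dependence of the exponent on $\epsilon$, truthfulness when deadlines and demands are also private, and parallel tasks with release times. In the last case, feasibility is no longer described by prefix constraints.

## 6. REFERENCES

[1] P. Loiseau and X. Wu. "Greedy and dynamic programming algorithms for scheduling deadline-sensitive parallel tasks." 2015. Revised as X. Wu and P. Loiseau, "Algorithms for scheduling malleable cloud tasks," arXiv:1501.04343.

[2] N. Jain, I. Menache, J. Naor, and J. Yaniv. "A truthful mechanism for value-based scheduling in cloud computing." Theory of Computing Systems 54(3):388–406, 2014.

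[3] N. Jain, I. Menache, J. Naor, and J. Yaniv. "Near-optimal scheduling mechanisms for deadline-sensitive jobs in large computing clusters." SPAA 2012, pp. 255–266.

[4] L. Guo and H. Shen. "Efficient approximation algorithms for the bounded flexible scheduling problem in clouds." IEEE Transactions on Parallel and Distributed Systems 28(12):3511–3520, 2017.

[5] E. L. Lawler. "A dynamic programming algorithm for preemptive scheduling of a single machine to minimize the number of late jobs." Annals of Operations Research 26:125–133, 1990.

[6] K. Pruhs and G. J. Woeginger. "Approximation schemes for a class of subset selection problems." Theoretical Computer Science 382, 2007.

[7] N. Megow and B. Zondervan. "The power of migration on identical machines is two." arXiv:2611.12034, 2026.

[8] N. Bansal, A. Chakrabarti, A. Epstein, and B. Schieber. "A quasi-PTAS for unsplittable flow on line graphs." STOC 2006.

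[9] J. Batra, N. Garg, A. Kumar, T. Mömke, and A. Wiese. "New approximation schemes for unsplittable flow on a path." SODA 2015.

[10] F. Grandoni, T. Mömke, A. Wiese, and H. Zhou. "To augment or not to augment: Solving unsplittable flow on a path by creating slack." SODA 2017.

[11] F. Grandoni, T. Mömke, and A. Wiese. "A PTAS for unsplittable flow on a path." STOC 2022, pp. 289–302.

[12] S. Arora. "Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems." Journal of the ACM 45(5), 1998.

[13] N. Nisan and A. Ronen. "Computationally feasible VCG mechanisms." Journal of Artificial Intelligence Research 29, 2007.

[14] A. Kulik and H. Shachnai. "There is no EPTAS for two-dimensional knapsack." Information Processing Letters 110(16), 2010.

[15] R. G. Downey and M. R. Fellows. "Fixed-parameter tractability and completeness II: On completeness for W[1]." Theoretical Computer Science 141, 1995.

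[16] W. A. Horn. "Some simple scheduling algorithms." Naval Research Logistics Quarterly 21, 1974.

[17] R. McNaughton. "Scheduling with deadlines and loss functions." Management Science 6, 1959.

## A. THE BOUNDARY CONDITION

We use the flow formulation of Horn [16] and the wrap-around rule of McNaughton [17].

**Proof of Lemma 2.** For every integer $t\ge0$,
$$D_i-f_i(t)=\min\bigl\{D_i,\ k_i\max\{0,d_i-t\}\bigr\}.$$
This is the largest amount of work that task $i$ can receive after slot $t$. Hence at least $F_S(t)$ units must be processed in the first $t$ slots, so (a) implies (b).

The function $F_S$ vanishes at $0$, is convex between consecutive points of $\{0\}\cup\{d_i:i\in S\}$, and is constant after the last of them. So (b) implies (c).

Assume (c). Build a network with the following arcs:

- from the source to each task $i\in S$, with capacity $D_i$;
- from task $i$ to each slot $t\le d_i$, with capacity $k_i$;
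- from each slot to the sink, with capacity $C$.

A cut with $m$ slots on the source side has capacity at least
$$Cm+\sum_{i\in S}\min\bigl\{D_i,\ k_i\max\{0,d_i-m\}\bigr\}=Cm-F_S(m)+\sum_{i\in S}D_i\ \ge\ \sum_{i\in S}D_i.$$
An integral maximum flow is therefore a feasible schedule, which proves (a).

To find a schedule in polynomial time, merge the slots between consecutive deadlines into blocks. A block of $\Delta$ slots has the capacities $k_i\Delta$ and $C\Delta$ in place of $k_i$ and $C$. The merged network has $O(n)$ nodes and still admits a flow saturating the source arcs. Compute an integral one.

Within each block, deal out the assigned units of work to the $\Delta$ slots in cyclic order, one task after another. Each slot receives at most $k_i$ units of task $i$ and at most $C$ units in total. Each $y_i$ has at most three constant runs in each block, and these are obtained by integer division. □
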